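\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Qm}{Q_{\max}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cas}{cas}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Dimension-Free Spectral Critics for Networked Multi-Agent Reinforcement Learning and Their Signal-to-Noise Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral critics for continuous networked systems have size exponential in the volume of the neighborhood they observe. On graphs of exponential growth, existing guarantees therefore require $\exp(\mathrm{poly}(1/\epsilon))$ features for accuracy $\epsilon$. We show that the need for this cost is governed by the index $\xi=DB_f^2/\sigma^2$, where $D$ is the closed-loop fan-in, $B_f$ bounds the drift, and $\sigma^2$ is the noise variance. If $\xi\le\log2$, then $O(\epsilon^{-2})$ random Fourier features represent the action-value function of any local policy. The bound does not depend on the graph or the state dimension, and its exponent is optimal. Polynomially many features suffice whenever $\xi<1$. Drifts and policies need only be measurable, and Dobrushin's condition may fail by a factor of order $\sqrt D$. For every $\xi>\pi/2$ and large $D$, some networks force every policy-independent representation to have $\exp(\epsilon^{-c})$ features. The upper bounds follow from an exact identity: the action-value function has an unbiased, bounded-variance estimator that reads only a subcritical percolation cluster. The identity extends to dynamics with a stable linear part. For bounded drift and $\xi<1$, it yields an actor--critic method that reaches any per-agent stationarity target with polynomially many samples, independently of the network size and without excitation, value-decay, or Hessian-decay assumptions.
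\end{abstract}

\section{Introduction}

In networked multi-agent reinforcement learning (MARL), each agent's dynamics and reward involve only its neighbors, but its value function involves the whole network. The standard remedy truncates the critic to a $\kappa$-hop neighborhood, at an error that is geometric in $\kappa$~\cite{qu2022}. For continuous states with Gaussian noise, Ren et al.~\cite{ren2024} and Wang et al.~\cite{wang2026} represent the truncated critic by random Fourier features (RFF) of the local drift. These features do not depend on the policy.

The number of features in these guarantees is exponential in the neighborhood volume $D_\kappa$. Accuracy $\epsilon$ calls for $\kappa$ of order $\log(1/\epsilon)$. The resulting bounds are quasi-polynomial in $1/\epsilon$ on lattices and exponential in a power of $1/\epsilon$ on trees, and no matching lower bound is given~\cite[Prop.~3]{wang2026}. The convergence theorem of~\cite{wang2026} consequently fixes the representation and retains an error floor. It also assumes feature excitation, fast value decay, and network-uniform smoothness, whose verification is left open.

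We ask when a small policy-independent representation exists. For large fan-in, we answer this question up to a factor $\pi/2$ in the signal-to-noise ratio.

\subsection{Related Work}

\emph{Locality in networked MARL.} Truncated tabular critics are analyzed in~\cite{qu2022}. Dobrushin-type conditions, which bound sums of total-variation influences, certify value decay in~\cite{qu2020,chakraborty2026}. Recent analyses of local linear~\cite{zhang2026} and neural~\cite{wangneural2026} critics keep the approximation error of the chosen class as a residual. Our condition does not imply Dobrushin's. If a drift equals $B_f$ times the product of the signs of $D$ states, its influences sum to about $\sqrt{2\xi D/\pi}$.

\emph{Spectral and additive representations.} The closest works~\cite{ren2024,wang2026} apply RFF~\cite{rahimi2007} to the transition density of a neighborhood, and so approximate its action on all bounded functions. We approximate only the functions that arise as values. Additive bases with small scopes go back to Koller and Parr~\cite{koller1999}. Cluster expansions replace neighborhoods by small connected sets in the simulation of short-time quantum dynamics~\cite{wild2023}. Features generated by a branching process appear in~\cite{daniely2017}, and importance sampling of features in~\cite{bach2017}.

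\emph{Information decay in noisy circuits.} Evans and Schulman~\cite{evans1999} showed that a noisy circuit forgets its input when the fan-in times the information contraction coefficient is below one. Polyanskiy and Wu~\cite{polyanskiy2017} derived this from a comparison with erasure channels and percolation. That comparison has a $\chi^2$ characterization~\cite{makur2018}, and binary inputs determine the contraction coefficient~\cite{ordentlich2022}. Lemma~\ref{lem:erasure} is a dual form of these facts, stated for functions. Information decay bounds how much a value function varies; the dual form identifies the functions that make up the variation. Our exponential lower bound uses von Neumann's restoring construction~\cite{vonneumann1956}, and $\pi/2$ is the familiar constant for majority gates of large fan-in~\cite{evans2003}. The dimension count is the standard orthogonality argument~\cite{kamath2020}.

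\emph{Policy evaluation and optimization tools.} We use the averaged temporal-difference (TD) analysis of~\cite{bhandari2018}, the discounted-occupancy contraction of~\cite{wang2026}, and the projected-ascent analysis of~\cite{ghadimi2016}.

\subsection{Contributions}

\begin{enumerate}
\item \emph{From transition noise to an exact representation.} Every local action-value function is an average over a random cluster whose law does not depend on the policy. The averaged functions have pointwise bounded second moment (Theorem~\ref{thm:exact}).

\item \emph{From the representation to feature counts.} For $\xi<1$, polynomially many features suffice, with exponent $2$ when $\xi\le\log2$ (Theorem~\ref{thm:rff}). One deterministic dictionary of polynomial size works for all policies and inputs at once (Theorem~\ref{thm:uniform}).

\item \emph{Limits of policy-independent features.} The exponent $2$ is optimal, and an exponential count is necessary for $\xi>\pi/2$ (Theorem~\ref{thm:lower}). For finite networks with general noise, the threshold for large fan-in is exactly one (Proposition~\ref{prop:finite}).

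\item \emph{From the critic to policy optimization.} For $\xi<1$, an actor--critic method has polynomial sample complexity and no error floor (Theorems~\ref{thm:td} and~\ref{thm:actor}).
\end{enumerate}

\emph{Scope.} The positive results require the noise to be large relative to the nonlinear part of the drift. For Gaussian noise, the range $1\le\xi\le\pi/2$ remains open. As in~\cite{wang2026}, evaluating the features requires known drifts. The lower bounds concern policy-independent linear representations and do not apply to rollout estimates. The optimization result concerns stationarity, and its exponent is not claimed to be optimal. Table~\ref{tab} summarizes the feature counts.

\begin{table*}[!t]
\centering
\caption{Feature counts for bounded drift and Gaussian noise. In the first row, $\kappa\asymp\log(1/\epsilon)$.}
\label{tab}
\begin{tabular}{llll}
\hline
Result & Regime & Number of features & Error criterion\\
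\hline
Wang et al.~\cite{wang2026} & any $\xi$ & $\exp(O(D_\kappa d_S))\,\widetilde O(\epsilon^{-2})$ & uniform in policy and input\\
Theorem~\ref{thm:rff} & $\xi\le\log2$ & $O(\epsilon^{-2})$ & mean square, each policy and input\\
Theorem~\ref{thm:rff} & $\xi<1$ & $O(\epsilon^{-2/(1-\xi)})$ & mean square, each policy and input\\
Theorem~\ref{thm:uniform} & $\xi<1$ & $\epsilon^{-C_\xi\log(2Dd_S)}$ & uniform in policy and input\\
Theorem~\ref{thm:lower} & $\xi>\pi/2$, large $D$ & at least $\exp(\epsilon^{-c})$ & mean square under the occupancy\\
\hline
\end{tabular}
\end{table*}

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:spectral} gives the exact representation, and Section~\ref{sec:features} the feature counts. Sections~\ref{sec:alg} and~\ref{sec:conv} analyze the critic and the actor. Longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

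The agents are the vertices $[n]$ of an undirected graph. The $\kappa$-hop neighborhood of $i$, including $i$, is $\N_i^\kappa$. We write $\N_i=\N_i^1$, $\N^\kappa(O)=\bigcup_{j\in O}\N_j^\kappa$, and $D_\kappa=\max_i|\N_i^\kappa|$. Policies have observation radius $\kappa_\pi$. Set $h=\kappa_\pi+1$, and call $D=D_h$ the \emph{closed-loop fan-in}. The letter $Z$ denotes a fresh standard Gaussian vector of the appropriate dimension, and $\cas=\cos+\sin$. Logarithms are natural.

\subsection{Networked model and problem statement}

Agent $i$ has state $s_i\in\R^{d_S}$ and action $a_i$. With $z=(s,a)$, the next state is
\begin{equation}
s'=x(z)+\sigma Z,\qquad x(z)=As+f(z).
\end{equation}
The model of~\cite{wang2026} has $A=0$. A \emph{local policy} is any product of measurable kernels $\pi_i(\cdot\mid s_{\N_i^{\kappa_\pi}})$. For $\gamma\in(0,1)$, define
\[
Q_{i,t}^\pi(z)=\E_\pi[r_i(z^t)\mid z^0=z],\qquad Q_i^\pi=\sum_{t\ge0}\gamma^tQ_{i,t}^\pi .
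\]
For a fixed initial state law, $\nu^\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(z^t)$ is the discounted occupancy. For policies parameterized by $\theta\in\Theta$, the objective and its projected-gradient mapping are
\begin{align*}
J(\theta)&=\textstyle\sum_i\sum_t\gamma^t\E_\theta\, r_i(z^t),\\
\mathcal G_\eta(\theta)&=\eta^{-1}\bigl(\Pi_\Theta(\theta+\eta\nabla J(\theta))-\theta\bigr).
\end{align*}
Following~\cite{wang2026}, we measure stationarity by $n^{-1}\|\mathcal G_\eta\|^2$.

\subsection{Assumptions}

\begin{assumption}[Set A: Model]\hfill
\begin{enumerate}
\item[(A1)] $f_i$ is a measurable function of $z_{\N_i}$ with $\|f_i\|\le B_f$, where $B_f,\sigma>0$.
\item[(A2)] $r_i$ is a measurable function of $z_{\N_i}$ with $|r_i|\le\bar r$.
\item[(A3)] The block operator norms $\|A_{jk}\|$ have all row and column sums at most $\beta<1$. If $A=0$, we take $\beta=0$.
\end{enumerate}
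\end{assumption}

Let $\Qm=\bar r/(1-\gamma)$ and $v=\sigma^2/(1-\sigma_{\min}(A)^2)\ge\sigma^2$. The \emph{signal-to-noise index} and the \emph{opening rate} are
\begin{equation}
\xi=\frac{DB_f^2}{(1-\beta)^2v},\qquad \zeta=\frac{(1-\beta)\xi}{D}.
\end{equation}
For $A=0$, these are $\xi=DB_f^2/\sigma^2$ and $\zeta=B_f^2/\sigma^2$.

\begin{remark}[Sampled diffusions]
Consider the Euler discretization of $ds_i=(-\lambda_0s_i+f_i^0(z))\,dt+\sigma_0\,dW_i$ with $\|f_i^0\|\le B_0$. For every step size below $1/\lambda_0$, its index is at most $2DB_0^2/(\lambda_0\sigma_0^2)$. The condition $\xi<1$ thus survives the continuous-time limit, even under discontinuous feedback.
\end{remark}

\begin{assumption}[Set P: Sampling and policies]\hfill
\begin{enumerate}
\item[(P1)] Drifts and rewards are known. An oracle returns independent pairs $(z,z')$, shared by all agents, where $z\sim\nu^\pi$ and $z'$ is its successor under $\pi$.
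\item[(P2)] $\Theta=\prod_i\Theta_i$ is compact and convex. On a convex neighborhood of $\Theta_i$, the density $\pi_i$ is positive on a fixed support and $C^2$ in $\theta_i$. Its score $\psi_i=\nabla_{\theta_i}\log\pi_i$ satisfies $\|\psi_i\|\le G$ and $\|\nabla_{\theta_i}\psi_i\|\le G'$.
\end{enumerate}
\end{assumption}

The representation theorems use only Set~A.

\section{Spectral Representation Framework}\label{sec:spectral}

\subsection{Replacing noise by erasure}

For unbiased estimation, seeing a bounded vector exactly with small probability is at least as good as always seeing it in noise.

\begin{lemma}[Erasure]\label{lem:erasure}
Let $B^2/\varsigma^2\le p<1$, with $B,\varsigma>0$, and let $g$ be bounded and measurable. Let $e(x)$ equal $x$ with probability $p$ and a symbol $*$ otherwise. There is a bounded measurable $\hat g$ such that, for all $\|x\|\le B$,
\[
\E\hat g(e(x))=\E g(x+\varsigma Z),\quad \E\hat g(e(x))^2\le\E g(x+\varsigma Z)^2 .
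\]
If $g$ depends boundedly and measurably on further arguments, so does $\hat g$.
\end{lemma}

\begin{proof}
Let $u(x)$ and $d(x)$ be the mean and standard deviation of $g(x+\varsigma Z)$. Fix $x_0,x_1$ in the ball, with Gaussian densities $p_0,p_1$. For $t\in(0,1)$ and $\bar t=1-t$,
\[
t\bar t\int\frac{(p_0-p_1)^2}{tp_0+\bar tp_1}=1-\int\frac{p_0p_1}{tp_0+\bar tp_1}.
\]
The last integral is convex in $t$ and, by reflection, symmetric about $1/2$. With $\alpha=\|x_0-x_1\|/(2\varsigma)$, it is therefore at least
\[
e^{-\alpha^2/2}\,\E[1/\cosh(\alpha Z)]\ge e^{-\alpha^2}\ge1-p,
\]
where the first inequality is Jensen's. Put $\delta=u(x_0)-u(x_1)$. Center $g$ under $tp_0+\bar tp_1$ and apply Cauchy--Schwarz to obtain
\begin{equation}\label{eq:twopoint}
t\bar t\,\delta^2\le p\bigl(t\,d(x_0)^2+\bar t\,d(x_1)^2+t\bar t\,\delta^2\bigr).
\end{equation}
Dividing by $t\bar t$ and optimizing over $t$ gives
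\[
|\delta|\le k\bigl(d(x_0)+d(x_1)\bigr),\qquad k=\sqrt{p/(1-p)} .
\]
Thus the intervals $[u(x)-kd(x),u(x)+kd(x)]$ intersect pairwise. They all contain $c=\sup_{\|x\|\le B}(u(x)-kd(x))$. Set
\[
\hat g(*)=c,\qquad \hat g(x)=c+(u(x)-c)/p .
\]
Then $\hat g(e(x))$ has mean $u(x)$ and variance $(u(x)-c)^2/k^2\le d(x)^2$. Since $u$ and $d$ are continuous, $c$ is a supremum over a countable set. This gives measurability in the further arguments.
\end{proof}

\subsection{Exact representation}

\begin{definition}[Backward weight process]\label{def:process}
Fix a root $i$ and let $p^0$ be the indicator vector of $\N_i^h$. Given $p^t\in[0,1]^n$, put each agent $j$ in the \emph{open set} $O_{t+1}$ independently with probability $\zeta p_j^t$, and set
\[
p_k^{t+1}=\begin{cases}1,&k\in\N^h(O_{t+1}),\\ \sum_jp_j^t\|A_{jk}\|,&\text{otherwise.}\end{cases}
\]
Write $H_t=(O_1,\dots,O_t)$. Draw $\tau$ independently with $\Pp(\tau=t)=(1-\gamma)\gamma^t$. Set $H=H_\tau$, $X=\|p^\tau\|_1/D$, and
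\[
y_H(x)=\Bigl(x_j\big/\sqrt{\sigma^2+v(1/p_j^\tau-1)}\Bigr)_{j:\,p_j^\tau>0}.
\]
\end{definition}

For $A=0$, this is directed site percolation run backward in time, and $y_H(x)$ is the restriction of $x/\sigma$ to the support of $p^\tau$. The law of $H$ does not involve the policy, the rewards, or the form of $f$. Since $v\ge\sigma^2$,
\begin{equation}\label{eq:ynorm}
\|y_H(x)\|^2\le DX\max_j\|x_j\|^2/\sigma^2 .
\end{equation}

\begin{lemma}[Cluster size]\label{lem:size}
Let $\xi<1$, and let $\lambda_\xi$ be the positive root of $\xi(e^\lambda-1)=\lambda$. Then $\E e^{\lambda X}\le e^\lambda$ for $0\le\lambda\le\lambda_\xi$.
\end{lemma}

\begin{proof}
The variables $X_t=\|p^t\|_1/D$ satisfy $X_0\le1$ and $X_{t+1}\le\beta X_t+|O_{t+1}|$. Moreover,
\[
\E[e^{\lambda|O_{t+1}|}\mid H_t]\le e^{(1-\beta)\xi(e^\lambda-1)X_t}\le e^{(1-\beta)\lambda X_t}.
\]
Hence $e^{\lambda X_t}$ is a supermartingale. Average over $\tau$.
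\end{proof}

\begin{theorem}[Percolation representation]\label{thm:exact}
Assume Set~A and $\xi<1$. Fix an agent $i$ and a local policy $\pi$.
\begin{enumerate}
\item[(a)] For each history $H$ there is a bounded measurable function $g_H$ such that, for all $z$ and all $x\in\R^{nd_S}$,
\begin{gather}
Q_i^\pi(z)=r_i(z)+\frac{\gamma}{1-\gamma}\,\E\,g_H\bigl(y_H(x(z))+Z\bigr),\label{eq:exact}\\
\E\,g_H(y_H(x)+Z)^2\le\bar r^2.\label{eq:second}
\end{gather}
\item[(b)] If $A=0$ and $t\ge1$, there are functions $k_{H_t}$ of $z_{\N^1(O_t)}$ with $Q_{i,t}^\pi(z)=\E k_{H_t}(z)$ and $\E k_{H_t}(z)^2\le\bar r^2$ for all $z$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. An individual $g_H$ can be very large. The bound~\eqref{eq:second} nevertheless holds at every input, so discarding histories of total probability $\epsilon^2$ changes $Q_i^\pi$ by at most $\epsilon\Qm$ in supremum norm.

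\section{$Q$-Function Representation with Finitely Many Features}\label{sec:features}

\subsection{Random Fourier features on clusters}

Fix $R>0$ and let $\mathcal Z_R=\{z:\max_j\|x_j(z)\|\le R\}$. Set
\begin{equation}
\Lambda=DR^2/\sigma^2,\quad \lambda=\min\{\Lambda,\lambda_\xi\},\quad \chi=2\Lambda/\lambda .
\end{equation}
For $A=0$ we always take $R=B_f$. Then $\mathcal Z_R$ is the whole state-action space and $\Lambda=\xi$.

\begin{definition}[Cluster RFF]\label{def:rff}
For $\epsilon\in(0,1/2]$, let $q=1+(2/\lambda)\log(1/\epsilon)$. Draw $H$ from the law of Definition~\ref{def:process} reweighted by $e^{\Lambda X}\mathbf 1\{X\le q\}$, and draw $Z$. With $y=y_H(x(z))$, set
\[
\phi(z)=e^{(\|y\|^2-\Lambda X)/2}\cas(Z^\top y).
\]
The feature vector is $\Phi_i=m^{-1/2}(\phi_1,\dots,\phi_m)$, formed from $m$ independent draws.
\end{definition}

By~\eqref{eq:ynorm}, $\|\Phi_i\|^2\le2$ on $\mathcal Z_R$. Rejection sampling produces a history in $O(e^\Lambda\epsilon^{-\chi})$ expected trials. For $A=0$, each feature reads at most $Dq$ local drifts.

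\begin{theorem}[Dimension-free representation]\label{thm:rff}
Assume Set~A and $\xi<1$, and let $m\ge2e^\Lambda\epsilon^{-\chi}$. For every $i$ and local policy $\pi$ there is a vector $w^\pi$, depending on the feature draw, such that
\begin{gather*}
\sup_{z\in\mathcal Z_R}\E\bigl(Q_i^\pi(z)-r_i(z)-\Phi_i(z)^\top w^\pi\bigr)^2\le2\epsilon^2\Qm^2,\\
\E\|w^\pi\|^2\le e^\Lambda\epsilon^{2-\chi}\Qm^2 .
\end{gather*}
If $A=0$, then $\chi\le2/(1-\xi)$. If also $\xi\le\log2$, then $\chi=2$ and $m=\lceil4\epsilon^{-2}\rceil$ suffices.
\end{theorem}

Theorem~\ref{thm:rff} treats each policy and input in mean square. The next result has the uniform form of~\cite[Thm.~2]{wang2026}.

\begin{theorem}[Uniform representation]\label{thm:uniform}
Assume Set~A with $A=0$ and $\xi<1$, and let $\epsilon\le1/2$. For each $i$ there is an explicit family of at most $\epsilon^{-C_\xi\log(2Dd_S)}$ monomials in the coordinates of $f(z)$ with the following property. For every local policy $\pi$, its span contains a function within $\epsilon\Qm$ of $Q_i^\pi-r_i$ in supremum norm. The constant $C_\xi$ depends only on $\xi$.
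\end{theorem}

Both theorems are proved in Appendix~\ref{app:features}.

\subsection{Lower bounds}

Call a random $m$-dimensional space $\mathcal V$ of functions of $z$ \emph{$\epsilon$-accurate} for agent $i$ and a policy family if
\[
\E\dist_{L^2(\nu^\pi)}(Q_i^\pi,\mathcal V)^2\le\epsilon^2
\]
for each $\pi$ in the family. The law of $\mathcal V$ may depend on the entire model and on the family. Its functions may read the whole network.

\begin{theorem}[Limits of policy-independent features]\label{thm:lower}
Fix $\gamma\in(0,1)$. The following hold on trees with $A=0$, $\kappa_\pi=0$, and $d_S=B_f=\bar r=1$.
\begin{enumerate}
\item[(a)] Let $\xi>\pi/2$, and let $D\ge D_0(\xi)$ be even. There is $c>0$ such that, for all small $\epsilon$, some model with fan-in $D$, index $\xi$, and continuous drift has an agent and a policy family satisfying (P2) for which $\epsilon$-accuracy requires $m\ge\exp(\epsilon^{-c})$.
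\item[(b)] Let $\xi,\delta>0$, and let $D$ be sufficiently large. For all small $\epsilon$, some model with fan-in $D$ and index $\xi$ has an agent and a family of local policies for which $\epsilon$-accuracy requires $m\ge\epsilon^{-2+\delta}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The models in (a) satisfy the value-decay assumption of~\cite{wang2026} with base $\gamma$, by~\cite[Lemma~1]{wang2026}. Since $D_0$ does not depend on $\gamma$, they also satisfy both graph-tail conditions of that paper when $\gamma<1/D$. Under those hypotheses, no choice of policy-independent features removes the exponential envelope.

\subsection{Other noise laws}

Consider finite local state and action spaces, with conditionally independent transitions $P_j(\cdot\mid z_{\N_j})$. Suppose that these have \emph{contraction coefficient} at most $\zeta$, meaning that
\[
\Var\bigl(\E[g(s_j')\mid z]\bigr)\le\zeta\Var g(s_j')
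\]
for every $j$, every $g$, and every law of $z$. Put $\xi=D\zeta$.

\begin{proposition}[Exact threshold for general noise]\label{prop:finite}
If $\xi<1$, then $\mathrm{poly}(1/\epsilon)$ indicator features approximate $Q_i^\pi-r_i$ uniformly within $\epsilon\Qm$ for all local policies. The polynomial depends only on $\xi$, $D$, and the local alphabet sizes. If $\xi>1$ and $D$ is large and even, some models require $\exp(\epsilon^{-c})$ policy-independent features for all small $\epsilon$.
\end{proposition}

The proof is also in Appendix~\ref{app:lower}.

\section{Algorithm and TD Analysis}\label{sec:alg}

From here on, $A=0$. Fix a horizon $T\ge1$, a critic tolerance $\epsilon_Q\le1/2$, and $\bar\gamma=1-\sqrt\gamma$. Each of $K$ iterations has three steps.
\begin{enumerate}
\item Agent $i$ draws $m=\lceil2e^\xi\epsilon_Q^{-\chi}\rceil$ fresh features at tolerance $\epsilon_Q$. Write $Q_w=r_i+\Phi_i^\top w$.
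\item Starting from $w=0$, it processes $M_s$ oracle pairs by
\[
w\leftarrow w+\alpha\bigl(r_i(z)+\gamma Q_w(z')-Q_w(z)\bigr)\Phi_i(z).
\]
The critic $\hat Q_i$ is $Q_w$ averaged over the first $M_s$ iterates and then clipped to $[-\Qm,\Qm]$.
\item From $M_g$ further samples it computes the empirical mean $\hat g_i$ of $(1-\gamma)^{-1}\psi_i\sum_{\ell\in\N_i^{hT}}\hat Q_\ell$. It then sets $\theta_i\leftarrow\Pi_{\Theta_i}(\theta_i+\eta\hat g_i)$.
\end{enumerate}

\begin{theorem}[Critic error without excitation]\label{thm:td}
Assume Set~A and (P1), with $A=0$ and $\xi<1$. If $\alpha=\bar\gamma\epsilon_Q^2/32$ and $M_s\ge32e^\xi\epsilon_Q^{-2-\chi}$, then for every agent and local policy,
\[
\E\|\hat Q_i-Q_i^\pi\|_{L^2(\nu^\pi)}^2\le19\,\epsilon_Q^2\Qm^2/\bar\gamma^2 .
\]
\end{theorem}

\begin{proof}
Norms of functions are taken in $L^2(\nu^\pi)$. As observed in~\cite{wang2026}, the law of $z'$ is at most $\nu^\pi/\gamma$. Hence $\E(\gamma e(z'))^2\le\gamma\|e\|^2$ for every function $e$.

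Condition on the features and the current $w$. Put $e=Q_i^\pi-Q_w$ and $e_*=Q_i^\pi-Q_{w^\pi}$. The TD error is $\delta=\delta_0+e(z)-\gamma e(z')$, where $\E[\delta_0\mid z]=0$ and $\E\delta_0^2\le\Qm^2$. Therefore $\E\delta^2\le2\Qm^2+8\|e\|^2$. Since $\Phi_i^\top(w^\pi-w)=e-e_*$,
\begin{align*}
\E[\delta\,\Phi_i(z)^\top(w^\pi-w)]&\ge\bar\gamma\|e\|^2-2\|e\|\|e_*\|\\
&\ge\tfrac{\bar\gamma}{2}\|e\|^2-\tfrac{2}{\bar\gamma}\|e_*\|^2 .
\end{align*}
Because $\|\Phi_i(z)\|^2\le2$ and $\alpha\le\bar\gamma/32$, one update changes $\|w-w^\pi\|^2$ in expectation by at most
\[
-\tfrac{\alpha\bar\gamma}{2}\|e\|^2+\tfrac{4\alpha}{\bar\gamma}\|e_*\|^2+4\alpha^2\Qm^2 .
\]
Telescoping and Jensen's inequality bound the mean squared error of the average by
\[
\frac{2\E\|w^\pi\|^2}{\alpha\bar\gamma M_s}+\frac{8\E\|e_*\|^2}{\bar\gamma^2}+\frac{8\alpha\Qm^2}{\bar\gamma}.
\]
Now apply Theorem~\ref{thm:rff}. Clipping cannot increase the error.
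\end{proof}

\section{Convergence and Sample Complexity}\label{sec:conv}

The representation also controls the effect of distant rewards on the gradient. The following bound replaces the decay and graph-tail assumptions.

\begin{lemma}[Gradient tail]\label{lem:tail}
Assume Set~A and (P2), with $A=0$ and $\xi<1$. Let $s$ have any law and $a\sim\pi(\cdot\mid s)$. For all $t\ge0$ and all sets $I_1,\dots,I_n\subseteq[n]$,
\[
\sum_i\Bigl\|\sum_{\ell\in I_i}\E[\psi_iQ_{\ell,t}^\pi]\Bigr\|^2\le nG^2\bar r^2D\,\xi^t .
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:exact}(b) with root $\ell$. Denote the resulting random function by $k_\ell$, and let $C_\ell=\N^1(O_t)$. For $t=0$, take $k_\ell=r_\ell$ and $C_\ell=\N_\ell$.

The event $i\in C_\ell$ requires a sequence $\ell,j_1,\dots,j_t,i$ with consecutive distances at most $h$ and $j_u\in O_u$ for each $u$. At most $D^{t+1}$ such sequences end at $i$, and each occurs with probability at most $\zeta^t$. Thus $\sum_\ell\Pp(i\in C_\ell)\le D\xi^t$.

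Given $s$, the scores are centered and independent. In particular, $\psi_i$ is uncorrelated with $k_\ell$ when $i\notin C_\ell$. For vectors with $\sum_i\|u_i\|^2=1$, two applications of Cauchy--Schwarz give
\begin{align*}
\sum_i\sum_{\ell\in I_i}u_i^\top\E[\psi_iQ^\pi_{\ell,t}]
&=\sum_\ell\E\Bigl[k_\ell\!\!\sum_{i\in C_\ell:\,\ell\in I_i}\!\!u_i^\top\psi_i\Bigr]\\
&\le G\bar r\sum_\ell\Bigl(\sum_i\Pp(i\in C_\ell)\|u_i\|^2\Bigr)^{1/2}\\
&\le G\bar r\sqrt{nD\xi^t}.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Stationarity without a floor]\label{thm:actor}
Assume Sets~A and~P, with $A=0$ and $\xi<1$. Let
\[
L_T=\Qm D^{2T}(T^2G^2+TG'),\quad b_T=\frac{G\Qm\sqrt D\,\gamma^T}{1-\sqrt\xi}.
\]
With $\eta=1/(4L_T)$ and the critic parameters of Theorem~\ref{thm:td},
\begin{multline}\label{eq:actor}
\frac1{nK}\sum_{k<K}\E\|\mathcal G_\eta(\theta^k)\|^2\le\frac{86L_T\Qm}{K}+21b_T^2\\
+\frac{19G^2D^{2T}\Qm^2}{(1-\gamma)^2}\Bigl(\frac{19\epsilon_Q^2}{\bar\gamma^2}+\frac1{M_g}\Bigr).
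\end{multline}
Consequently, the left side can be made at most $\epsilon$ with
\[
\widetilde O\bigl(\epsilon^{-(1+\omega)(2+\chi/2)}\bigr),\qquad\omega=\frac{\log D}{\log(1/\gamma)},
\]
oracle calls. The constants depend only on $D,\xi,\gamma,\bar r,G,G'$.
\end{theorem}

The proof is in Appendix~\ref{app:actor}. It ascends a finite-horizon objective, and so does not require $J$ itself to be smooth uniformly in $n$.

\section{Conclusion}

The worst-case size of a policy-independent critic depends on the product of fan-in and signal-to-noise ratio. When this product is below one, transition noise can be exchanged for erasures at no cost in variance. Fourier features on the resulting clusters give polynomial guarantees on every bounded-degree graph. When it exceeds $\pi/2$ and the fan-in is large, a network can compute policy-selected parities, and exponentially many features are needed. The exact Gaussian threshold, and the optimal exponent for $\log2<\xi<1$, remain open.

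\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

For $p\in[0,1]^n$, define the noisy observation
\[
Y_p(s)=\bigl(s_j+\sqrt{v(1/p_j-1)}\,Z_j\bigr)_{j:\,p_j>0}.
\]
Coordinates with $p_j=1$ are observed exactly. Let $V_t(s)=\E_\pi[r_i(z^t)\mid s^0=s]$. We construct bounded measurable functions $\varphi_{H_t}$ such that, for every $s$,
\begin{equation}\label{eq:induction}
\E\varphi_{H_t}(Y_{p^t}(s))=V_t(s),\quad \E\varphi_{H_t}(Y_{p^t}(s))^2\le\bar r^2 .
\end{equation}
For $t=0$, take $\varphi_{H_0}=V_0$, which depends only on $s_{\N_i^h}$. For the induction step, fix $H_t$. Write $p=p^t$, $S=\{j:p_j>0\}$, and $\bar p_k=\sum_jp_j\|A_{jk}\|\le\beta$.

\emph{Step 1 (splitting the noise).} Let $P$ and $\bar P$ be the block-diagonal matrices of the positive entries of $p$ and $\bar p$. The rows of $A$ indexed by $S$ vanish outside the support of $\bar p$. Let $A_S$ be the corresponding submatrix. Given $z$, the vector $Y_p(s')$ is Gaussian with mean $(As+f(z))_S$ and covariance $\sigma^2I+v(P^{-1}-I)$. We claim that it has the law of
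\begin{equation}\label{eq:split}
A_SY_{\bar p}(s)+W+\Xi,\quad W_j=f_j(z)+\sqrt{(1-\beta)v/p_j}\,Z_j,
\end{equation}
with independent terms and a centered Gaussian $\Xi$. The covariance left for $\Xi$ is
\[
v\bigl(\beta P^{-1}-A_S\bar P^{-1}A_S^\top\bigr)+\bigl(\sigma^2I-v(I-A_SA_S^\top)\bigr).
\]
The second bracket is positive semidefinite by the definition of $v$, since $A_SA_S^\top$ is a principal submatrix of $AA^\top$. The first is positive semidefinite because, by Cauchy--Schwarz and (A3),
\[
\|P^{1/2}A_S\bar P^{-1/2}u\|^2\le\beta\sum_{j,k}p_j\|A_{jk}\|\frac{\|u_k\|^2}{\bar p_k}=\beta\|u\|^2 .
\]
This proves the claim. For $A=0$,~\eqref{eq:split} reduces to $W=s'_S$.

\emph{Step 2 (erasing).} View $\varphi_{H_t}$, evaluated at~\eqref{eq:split}, as a function of $(Y_{\bar p}(s),W,\Xi)$. The ratio of $B_f^2$ to the noise variance of $W_j$ is $\zeta p_j<1$. Apply Lemma~\ref{lem:erasure} to each $W_j$ in turn, treating all other arguments as parameters. Those arguments are independent of $W_j$ given $z$. Each replacement therefore preserves the mean given $z$ and does not increase the second moment. The unerased coordinates form the set $O_{t+1}$ of Definition~\ref{def:process}. We obtain a bounded function, indexed by $H_{t+1}$, of
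\[
\bigl(Y_{\bar p}(s),\ \Xi,\ (f_j(z))_{j\in O_{t+1}}\bigr).
\]
Now average over $H_t$ as well, and use~\eqref{eq:induction} at the successor state. Given $z$, this function has mean $\E[V_t(s')\mid z]=Q^\pi_{i,t+1}(z)$ and second moment at most $\bar r^2$. For $A=0$, its first two arguments are absent, which gives part~(b).

\emph{Step 3 (averaging the action).} For $a\sim\pi(\cdot\mid s)$, the law of $(f_j(z))_{j\in O_{t+1}}$ depends only on the states in $\N^h(O_{t+1})$. Integrate out $a$, $\Xi$, and the noise of $Y_{\bar p}(s)$ on that set. The result is a function $\varphi_{H_{t+1}}$ of $Y_{p^{t+1}}(s)$. Its mean is $V_{t+1}(s)$, and Jensen's inequality preserves the second-moment bound. This completes the induction.

\emph{Step 4 (summing over time).} We have
\[
Q_i^\pi(z)=r_i(z)+\tfrac{\gamma}{1-\gamma}\E V_\tau(x(z)+\sigma Z).
\]
Given $H$, the vector $Y_{p^\tau}(x+\sigma Z)$ has independent blocks with means $x_j$ and variances $\sigma^2+v(1/p_j^\tau-1)$. Define $g_H$ from $\varphi_H$ by rescaling these blocks to unit variance. Then~\eqref{eq:induction} yields~\eqref{eq:exact} and~\eqref{eq:second}.\hfill$\square$

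\section{Proofs of Theorems~\ref{thm:rff} and~\ref{thm:uniform}}\label{app:features}

Expand $g_H=\sum_\alpha c_{H,\alpha}\mathsf h_\alpha$ in orthonormal Hermite polynomials. Their generating function is
\[
e^{Z^\top y-y^\top y/2}=\sum_\alpha\mathsf h_\alpha(Z)\,y^\alpha/\sqrt{\alpha!}\,.
\]
Together with~\eqref{eq:second} at $x=0$, it gives
\begin{equation}\label{eq:hermite}
\E_Zg_H(y+Z)=\sum_\alpha\frac{c_{H,\alpha}y^\alpha}{\sqrt{\alpha!}},\qquad \E\sum_\alpha c_{H,\alpha}^2\le\bar r^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:rff}]
Evaluate the generating function at $\sqrt{-1}\,y$ and add the real and imaginary parts:
\[
e^{\|y\|^2/2}\cas(Z^\top y)=\sum_\alpha(-1)^{\lfloor|\alpha|/2\rfloor}\mathsf h_\alpha(Z)\frac{y^\alpha}{\sqrt{\alpha!}} .
\]
Hence $\tilde g_H=\sum_\alpha(-1)^{\lfloor|\alpha|/2\rfloor}c_{H,\alpha}\mathsf h_\alpha$ satisfies $\E\tilde g_H(Z)^2\le\bar r^2$ and
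\[
\E_Zg_H(y+Z)=e^{\|y\|^2/2}\,\E_Z[\tilde g_H(Z)\cas(Z^\top y)].
\]
By Lemma~\ref{lem:size}, $\Pp(X>q)\le e^{\lambda(1-q)}=\epsilon^2$. The normalizing constant in Definition~\ref{def:rff} satisfies
\[
M=\E[e^{\Lambda X}\mathbf 1\{X\le q\}]\le e^{(\Lambda-\lambda)q+\lambda}=e^\Lambda\epsilon^{2-\chi}.
\]
Attach to each feature the coefficient $c=Me^{-\Lambda X/2}\tilde g_H(Z)$. Writing $\widetilde\E$ for expectation under the reweighted law,
\begin{gather*}
\widetilde\E[c\,\phi(z)]=\E\bigl[\mathbf 1\{X\le q\}\,g_H(y_H(x(z))+Z)\bigr],\\
\widetilde\E c^2\le M\bar r^2 .
\end{gather*}
Take $w^\pi=\frac{\gamma}{1-\gamma}m^{-1/2}(c_1,\dots,c_m)$, so that $\E\|w^\pi\|^2\le M\Qm^2$. By~\eqref{eq:second} and Cauchy--Schwarz, the bias of $r_i+\Phi_i^\top w^\pi$ is at most $\epsilon\Qm$. Since $\phi^2\le2$ on $\mathcal Z_R$, its variance there is at most $2M\Qm^2/m\le\epsilon^2\Qm^2$.

For $A=0$, we have $\chi=2\max\{1,\xi/\lambda_\xi\}$. The inequality $\lambda_\xi\ge\xi$ is equivalent to $e^\xi\le2$. In general, $e^\lambda-1\le\lambda e^\lambda$ gives $\lambda_\xi\ge\log(1/\xi)\ge1-\xi$.
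\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $I=\xi-1-\log\xi>0$ and $q=\lceil2\log(2/\epsilon)/I\rceil$. Call a history \emph{small} if $\sum_{t\le\tau}|O_t|<q$.

Reveal the Bernoulli trials of Definition~\ref{def:process} generation by generation, in a fixed order. The root and each success create at most $D$ new trials. A history that is not small therefore has at least $q$ successes among its first $Dq$ trials. Each trial has success probability $\xi/D$, so the Chernoff bound gives
\[
\Pp(H\text{ is not small})\le e^{-Iq}\le\epsilon^2/4 .
\]
Discarding these histories in~\eqref{eq:exact} costs at most $\epsilon\Qm/2$.

A small history with $p^\tau\ne0$ has $\tau<q$. It is determined by $\tau$ and the positions of its successes among $Dq$ trials. Hence at most $q(eD)^q$ nonempty supports occur. Each has at most $Dq$ agents, so $\|y_H(f(z))\|^2\le\xi q\le q$.

Truncate~\eqref{eq:hermite} at degree $k=3q+\lceil\log_2(2/\epsilon)\rceil$. For $\|y\|^2\le q$,
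\[
\sum_{|\alpha|>k}\frac{y^{2\alpha}}{\alpha!}=\sum_{j>k}\frac{\|y\|^{2j}}{j!}\le4^{-k}e^{4q}\le\epsilon^2/4 .
\]
By Cauchy--Schwarz and~\eqref{eq:hermite}, this truncation also costs at most $\epsilon\Qm/2$.

The dictionary consists of all monomials of degree at most $k$ on the supports above. Each support contributes at most $\binom{Dqd_S+k}{k}\le(e(Dd_S+1))^k$ monomials. Since $q$ and $k$ are $O_\xi(\log(1/\epsilon))$, the stated count follows.
\end{proof}

\section{Proofs of Theorem~\ref{thm:lower} and Proposition~\ref{prop:finite}}\label{app:lower}

Put $b=D-2$ and $\sigma^2=D/\xi$, and let $\clip$ denote projection onto $[-1,1]$. We use rooted trees in which every vertex has at most $b$ children and all leaves are at level $0$. Only the root receives a reward. Each leaf initially holds a coordinate of a uniformly random sign vector $u$, and all other states start at zero. Leaves have drift zero. A level-one vertex has a single child, and its drift is the clipped state of that child.

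Information moves up one level per step. The state of a level-$l$ vertex therefore depends on $u$ only at time $l$. We call the drift that produces this state the vertex's \emph{signal}.

\subsection*{Step 1: Dimension count}

Suppose that $N$ policies $\pi_B$ share one time-zero action law, independent of $u$. Suppose also that the root's values at the initial state are
\begin{equation}\label{eq:orth}
V^{\pi_B}=d_B+c_Be_B(u),\qquad(1-\gamma)c_B^2\ge2\epsilon^2,
\end{equation}
where $d_B,c_B$ are constants and the $e_B$ are orthonormal. We show that $\epsilon$-accuracy requires $m\ge N/2-1$.

Take the elements of $\mathcal V$ that are square integrable under the time-zero law, and average them over the time-zero action. Together with the constants, they span a space $\bar{\mathcal V}$ of functions of $u$ of dimension at most $m+1$. Since $\nu^{\pi_B}\ge(1-\gamma)\mathrm{Law}(z^0)$, Jensen's inequality gives
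\[
\dist_{L^2(\nu^{\pi_B})}(Q^{\pi_B},\mathcal V)^2\ge2\epsilon^2\dist(e_B,\bar{\mathcal V})^2 .
\]
By Bessel's inequality, $\sum_B\dist(e_B,\bar{\mathcal V})^2\ge N-m-1$. Summing over $B$ and taking expectations yields $N\ge2(N-m-1)$.

\subsection*{Step 2: Proof of Theorem~\ref{thm:lower}(a)}

\emph{Gates.} For a group of children with average state $\bar s$, write $F=\clip(\Gamma\bar s)$, with $\Gamma$ fixed below. Above level one, there are three kinds of vertices.
\begin{itemize}
\item An \emph{amplifier} has one group of $b$ children and drift $F$.
\item A \emph{multiplier} has two groups of $b/2$ children and drift $F_1F_2$.
\item A \emph{selector} has $b$ level-one children, all fed by the same bit $u_j$. Its drift is $(a_1F+a_2)/2$, where $(a_1,a_2)\in[-1,1]^2$ is its own action.
\end{itemize}
The members of a group are roots of disjoint identical subtrees. A selector in state $s$ uses the action density
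\[
\tfrac14\bigl(1+\tfrac12\mathbf 1\{s\ne0\}(\theta a_1+(1-\theta)a_2)\bigr),\qquad\theta\in[0,1].
\]
All other agents act uniformly. This family satisfies (P2) with absolute constants, and all time-zero actions are uniform. For $B\subseteq[k]$, the policy $\pi_B$ sets $\theta=1$ at selectors with $j\in B$ and $\theta=0$ at the others. At time one, every selector's state is nonzero almost surely.

\emph{Amplification.} Define
\[
\Psi_\xi(\mu)=\E\clip\bigl(\Gamma(\mu+Z/\sqrt\xi)\bigr).
\]
This function is odd and strictly increasing. Its slope at zero is $\Gamma\,\Pp(|Z|\le\sqrt\xi/\Gamma)$, which tends to $\sqrt{2\xi/\pi}>1$ as $\Gamma\to\infty$. Fix $\Gamma$, $\delta>0$, and $\mu_1\in(0,1)$ such that $\Psi_\xi(\mu)\ge(1+2\delta)\mu$ on $[0,\mu_1]$. Set
\[
\mu_0=\tfrac12\min\{\mu_1,\ \Psi_\xi(1)/12,\ \Psi_{\xi/2}(\mu_1)^2\}.
\]
Given $u$, the signals within a group are i.i.d.\ in $[-1,1]$. If their mean is $\mu$, then $\E F=\Psi_\xi(\mu)+O(b^{-1/2})$ for a group of size $b$, uniformly in $\mu$. For a group of size $b/2$, the same holds with $\Psi_{\xi/2}$.

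Take $u=(1,\dots,1)$ and $b$ large in terms of $\xi$. Then:
\begin{itemize}
\item a selector's signal has mean $\E F/12$ or $1/12$, hence at least $\mu_0$;
\item a multiplier whose input means are at least $\mu_1$ has mean at least $\mu_0$;
\item an amplifier with input mean $\mu\ge\mu_0$ has mean at least $(1+\delta)\min\{\mu,\mu_1\}$.
\end{itemize}
A constant number $J_0$ of amplifier levels therefore raises any mean of at least $\mu_0$ to at least $\mu_1$.

\emph{The tree.} Let $k$ be a power of two. A block for one bit consists of its selectors followed by $J_0$ amplifier levels. Two blocks of equal height on disjoint sets of bits are combined by multipliers, followed by $J_0$ amplifier levels. The block for all $k$ bits has height
\[
L=2+J_0+(J_0+1)\log_2k .
\]
Place a final amplifier above $b$ copies of this block, and let its reward equal its drift. At $u=(1,\dots,1)$, the expected reward at time $L$ is at least $\mu_1$.

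\emph{Symmetry.} Flip $u_j$. If $j\in B$, then $a_2$ is symmetric and independent of $a_1$, so the signal of each selector for $u_j$ changes sign in law. If $j\notin B$, then $a_1$ is symmetric and independent of $a_2$, so the law is unchanged. Every later gate is odd in each of its groups, and $u_j$ feeds at most one of them. By induction, the expected reward at time $L$ changes sign if $j\in B$ and is unchanged otherwise.

The root's value thus has the form in~\eqref{eq:orth}, with $e_B(u)=\prod_{j\in B}u_j$ and $c_B\ge\gamma^L\mu_1$. Choose the largest $k$ with $(1-\gamma)\gamma^{2L}\mu_1^2\ge2\epsilon^2$. Then $k\ge\epsilon^{-c'}$ for some $c'>0$ and all small $\epsilon$. Step~1 gives $m\ge2^{k-1}-1$.\hfill$\square$

\subsection*{Step 3: Proof of Theorem~\ref{thm:lower}(b)}

Give the leaves independent bits. Each vertex at levels $2,\dots,L$ has $b$ children, and its drift is the clipped sum of their scalar actions. The root's reward is its own action.

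For a leaf $B$, the policy $\pi_B$ makes each proper ancestor of $B$ play the sign of its own state, with $\sgn0=0$. All other agents play zero. In particular, all time-zero actions vanish. Each level multiplies the correlation with the bit $u_B$ by
\[
\varrho=\Pp(|Z|\le1/\sigma)\sim\sqrt{2\xi/(\pi b)}\qquad(b\to\infty).
\]
Hence the value has the form in~\eqref{eq:orth}, with $e_B=u_B$, $c_B=(\gamma\varrho)^L$, and $N=b^{L-1}$. Taking the largest admissible $L$ gives $m=\Omega(\epsilon^{-\log b/\log(1/(\gamma\varrho))})$. This exponent tends to $2$ as $b\to\infty$.\hfill$\square$

\subsection*{Step 4: Proof of Proposition~\ref{prop:finite}}

Let $\xi<1$. For a two-point law of $z$, the contraction hypothesis is exactly~\eqref{eq:twopoint} with $p=\zeta$. The remainder of the proof of Lemma~\ref{lem:erasure} then applies with input $z_{\N_j}$. Steps~2 and~3 of Appendix~\ref{app:exact}, with $A=0$, give
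\[
Q_i^\pi(z)=r_i(z)+\tfrac{\gamma}{1-\gamma}\E[\varphi_H(s')\mid z].
\]
Here $\E\varphi_H(s')^2\le\bar r^2$ for each $s'$, and $\varphi_H$ reads only the support of $p^\tau$. Keep the small histories from the proof of Theorem~\ref{thm:uniform}. The remaining terms depend on at most $q(eD)^q$ sets of at most $D^2q$ agents each, where $q=O_\xi(\log(1/\epsilon))$. The indicators of the state-action configurations on these sets form the required dictionary.

Let $\xi>1$. Use the tree of Step~2 with states in $\{-1,0,1\}$. The next state equals the drift with probability $\zeta=\xi/D$ and is zero otherwise. This kernel has contraction coefficient at most $\zeta$, because
\[
\Var(\E[g(s_j')\mid z])=\zeta^2\Var g(f_j(z))\le\zeta\Var g(s_j').
\]
Take $F=\sgn\bar s$. A selector's binary action chooses between the drifts $F$ and $1$, and $\pi_B$ chooses $F$ exactly when $j\in B$.

At $u=(1,\dots,1)$, all signals lie in $\{0,1\}$, and a group of size $b$ has $\E F=1-(1-\zeta\mu)^b$. The amplification argument therefore applies with $\Psi_\xi(\mu)=1-e^{-\xi\mu}$, whose slope at zero is $\xi>1$. The selectors have the same symmetries as before. At a fixed initial action, the action-values thus have the form in~\eqref{eq:orth}. Bessel's inequality again gives $m\ge2^{k-1}-1$ with $k\ge\epsilon^{-c'}$.\hfill$\square$

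\section{Proof of Theorem~\ref{thm:actor}}\label{app:actor}

Let $J_T=\sum_{t<T}\gamma^t\sum_\ell\E r_\ell(z^t)$, and define the localized gradient
\[
g_i^{\rm loc}=\frac1{1-\gamma}\sum_{\ell\in\N_i^{hT}}\E_{\nu^\pi}[\psi_iQ_\ell^\pi].
\]

\emph{Step 1 (localization).} The likelihood-ratio identity gives
\[
\nabla_{\theta_i}J=\sum_{t',t\ge0}\gamma^{t'+t}\sum_\ell\E\bigl[\psi_i(z^{t'})Q_{\ell,t}^\pi(z^{t'})\bigr].
\]
The terms with $t'+t<T$ sum to $\nabla_{\theta_i}J_T$. Restricting $\ell$ to $\N_i^{hT}$ in the full sum gives $g_i^{\rm loc}$. This restriction leaves the terms with $t<T$ unchanged, because $Q^\pi_{\ell,t}$ does not depend on $a_i$ when $i\notin\N_\ell^{ht+1}$. Moreover,
\[
\sum_{t'+t\ge T}\gamma^{t'+t}\xi^{t/2}\le\frac{\gamma^T}{(1-\gamma)(1-\sqrt\xi)} .
\]
Lemma~\ref{lem:tail} now shows that both $\|\nabla J-\nabla J_T\|$ and $\|g^{\rm loc}-\nabla J_T\|$ are at most $\sqrt n\,b_T$.

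\emph{Step 2 (smoothness of $J_T$).} For $t<T$, the quantity $\E r_\ell(z^t)$ depends only on the parameters in $\N_\ell^{hT}$, a set of at most $D^T$ agents. Differentiating the trajectory likelihood twice, as in~\cite[App.~B]{wang2026}, bounds each of its Hessian blocks by $\bar r(T^2G^2+TG')$. The block row sums of $\nabla^2J_T$ are therefore at most $L_T$, so $J_T$ is $L_T$-smooth.

\emph{Step 3 (estimation).} Condition on the current policy. The features and samples are fresh, so Theorem~\ref{thm:td} applies. Decomposing into bias and variance given the critics yields
\[
\E\|\hat g_i-g_i^{\rm loc}\|^2\le\mathcal E:=\frac{G^2D^{2T}\Qm^2}{(1-\gamma)^2}\Bigl(\frac{19\epsilon_Q^2}{\bar\gamma^2}+\frac1{M_g}\Bigr).
\]
Hence $e=\hat g-\nabla J_T$ satisfies $\E\|e\|^2\le2n(b_T^2+\mathcal E)$.

\emph{Step 4 (ascent).} We use the following inequality from the proof of~\cite[Thm.~5]{wang2026}; see also~\cite{ghadimi2016}. If $F$ is $L$-smooth on $\Theta$, $\eta\le1/(4L)$, and $\theta^+=\Pi_\Theta(\theta+\eta(\nabla F(\theta)+e))$, then
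\[
F(\theta^+)\ge F(\theta)+\tfrac{3\eta}{16}\|\mathcal G_\eta^F(\theta)\|^2-\tfrac{7\eta}{8}\|e\|^2,
\]
where $\mathcal G_\eta^F$ is the projected-gradient mapping of $F$. Apply it to $F=J_T$ and telescope, using $|J_T|\le n\Qm$:
\[
\frac1{nK}\sum_{k<K}\E\|\mathcal G^{J_T}_\eta(\theta^k)\|^2\le\frac{128L_T\Qm}{3K}+\frac{28}{3}(b_T^2+\mathcal E).
\]
Since projection is nonexpansive, Step~1 gives $\|\mathcal G_\eta\|^2\le2\|\mathcal G_\eta^{J_T}\|^2+2nb_T^2$. This proves~\eqref{eq:actor}.

Finally, take the least $T\ge1$ with $21b_T^2\le\epsilon/4$, so that $D^{2T}=O(\epsilon^{-\omega})$. The other terms in~\eqref{eq:actor} total at most $3\epsilon/4$ for suitable $K=\widetilde O(\epsilon^{-1-\omega})$, $M_g=O(\epsilon^{-1-\omega})$, and $\epsilon_Q^2=\Theta(\epsilon^{1+\omega})$. Then $M_s=O(\epsilon^{-(1+\omega)(1+\chi/2)})$, and $K(M_s+M_g)$ has the stated order.\hfill$\square$

\end{document}
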